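# Doubly Robust Regression Adjustment and the Logical Range of the LATE Model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Inverse probability weighted regression adjustment (IPWRA) with a canonical link is doubly robust (DR) and keeps each fitted mean within the range of its response. The assumptions behind the local average treatment effect (LATE) also restrict how the means in the two instrument arms relate to each other. We ask whether one weighted quasi-likelihood fit can obey these restrictions and remain DR. We first characterize double robustness, over all finitely supported covariate distributions, for an arbitrary class of admissible regression functions. It holds if and only if the closure of the class is invariant under canonical intercept shifts that are reflected at the boundary of the admissible set. For unrestricted and for nonnegative outcomes we give parametric estimators with both properties. For a binary outcome we prove an impossibility theorem. A likelihood model of finite pseudo-dimension that obeys the restrictions cannot be DR for both the LATE and the complier share if one of its members varies continuously through a point where the restrictions are slack. Under two-sided noncompliance, one hypersurface of such points is exempt. The theorem also applies to unweighted maximum likelihood in randomized experiments. A parallel result holds for Bernoulli-type quasi-likelihoods when every fitted mean must be DR.

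## 1 Introduction

Since Imbens and Angrist (1994), instrumental variables estimates have been interpreted as average effects for compliers. When the instrument is valid only conditional on covariates, Tan (2006) and Frölich (2007) showed that the local average treatment effect (LATE) is a ratio of two covariate-adjusted contrasts. Each contrast can be estimated from a regression model, from a model of the instrument propensity score, or from both. A *doubly robust (DR)* estimator uses both and needs only one to be correct.

Słoczyński, Uysal and Wooldridge (2022) [SUW (2022)] proposed estimating the LATE by *inverse probability weighted regression adjustment (IPWRA)*. One maximizes a weighted quasi-likelihood and averages the fitted values, with no correction term. Double robustness comes from pairing a linear exponential family with its canonical link, as in Wooldridge (2007), Robins et al. (2007), and Słoczyński and Wooldridge (2018). The same pairing gives design consistency in surveys (Firth and Bennett, 1998). It also makes logistic regression adjustment consistent in a randomized experiment with full compliance, however wrong the model is (Rosenblum and van der Laan, 2010).

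These are sufficient conditions. In the other direction, Gourieroux, Monfort and Trognon (1984) showed that linear exponential families are needed for consistency under a correct mean, and Gabriel et al. (2024) showed that noncanonical links can destroy double robustness. Ying (2024) characterized the existence of DR estimating functions, and Han and Ding (2026) studied the implicit double robustness of regression imputation. We know of no result that determines which classes of regression functions make IPWRA doubly robust.

The question matters for the LATE. A main argument of SUW (2022) for IPWRA is that its fitted values stay within their logical range. Their procedure enforces the range of each mean separately, but the LATE assumptions also tie the two instrument arms together (Balke and Pearl, 1997; Imbens and Rubin, 1997b; Kitagawa, 2015). Separate logit models can imply a negative share of compliers at some covariate values, or an effect larger than one on a binary outcome.

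Likelihood models for compliance types satisfy all of these restrictions by construction (Imbens and Rubin, 1997a; Little and Yau, 1998; Hirano et al., 2000). They come with no guarantee under misspecification. The work closest to our problem is Wang et al. (2021), who parameterize the binary instrumental variable model so that its restrictions always hold. Like Ogburn, Rotnitzky and Robins (2015), they obtain double robustness from separate estimating equations. One might hope that a well-chosen link for compliance types would make the weighted likelihood itself DR.

Our primary purpose is to determine when such a link exists. The answer depends on the support of the outcome.

Section 2 describes the joint logical range and the estimators. Section 3 gives a necessary and sufficient condition for double robustness over finitely supported covariate distributions. The class of regression functions need not be parametric, smooth, or convex. One consequence is that the canonical link is necessary in index models.

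Section 4 treats unrestricted and nonnegative outcomes. There, a small change to the procedure of SUW (2022) respects the joint range of the fitted means and remains DR.

Section 5 contains the impossibility results. With a binary outcome, a likelihood model of finite pseudo-dimension that respects the LATE restrictions, and is DR for the LATE and the complier share, can use covariates only in a discrete way. Its fitted distributions cannot accumulate at an interior point of the range, apart from one hypersurface under two-sided noncompliance. This holds whatever links are used. It also holds for ordinary maximum likelihood in a randomized experiment. In this sense, the robustness of logistic regression adjustment has no counterpart among parametric likelihoods for compliance types. A second theorem gives the same conclusion, with no exception, for Bernoulli-type quasi-likelihoods that are DR for all fitted means. Section 6 concludes and states what the results leave open.

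## 2 The Logical Range of the LATE Model

We observe a random sample of size $N$ on $(Y,W,Z,X)$, where $W$ is a binary treatment, $Z$ is a binary instrument, and $X\in\mathcal X$. Potential outcomes and treatments satisfy $Y=Y(W)$ and $W=W(Z)$. This notation builds in the exclusion restriction.

**Assumption 1 (LATE Model).** $[Y(0),Y(1),W(0),W(1)]\perp Z\mid X$; $W(1)\ge W(0)$; $\mathbb P[W(1)>W(0)]>0$; and $\eta(x)\equiv\mathbb P(Z=1|X=x)\in(0,1)$. $\square$

Let $\mu_z(x)=\mathbb E(Y|X=x,Z=z)$ and $\rho_z(x)=\mathbb E(W|X=x,Z=z)$. Then (Frölich, 2007)
$$\tau_{LATE}=\frac{\mathbb E[\mu_1(X)-\mu_0(X)]}{\mathbb E[\rho_1(X)-\rho_0(X)]},\tag{1}$$
and the denominator is the share of compliers.

In arm $z$, the researcher models the mean of a vector $T_z$ of functions of $(Y,W)$. Write $p_z(x)=\mathbb E(T_z|X=x,Z=z)$ and $p=(p_0,p_1)$.

**Assumption 2 (Quasi-Likelihood).** The quasi-log likelihood (QLL) in arm $z$ is $\xi_z'T_z-\Psi_z(\xi_z)$, where $\Psi_z:\mathbb R^{d_z}\to\mathbb R$ is three times continuously differentiable with a positive definite Hessian. $\square$

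This covers the Gaussian, Poisson, Bernoulli, and multinomial QLLs and their sums. Put $\xi=(\xi_0,\xi_1)\in\mathbb R^d$ and $\Psi(\xi)=\Psi_0(\xi_0)+\Psi_1(\xi_1)$. The map $\nabla\Psi$ is a diffeomorphism onto an open convex set $D=D_0\times D_1$. Its inverse $g$ is the *canonical link*. For $p\in D$, the function $\Psi(\xi)-\xi'p$ is strictly convex and has a minimum, so it tends to infinity with $|\xi|$.

**Assumption 3 (Logical Range).** The logical range is
$$\mathcal K=\{p\in D:\ \nu_s'p\ge\gamma_s\text{ for all }s\},$$
where $s$ runs over a finite, possibly empty, set. Each $\nu_s$ is nonzero, each hyperplane $\nu_s'p=\gamma_s$ meets $D$, and $\mathcal K$ has nonempty interior. Every $p(x)\in D$ that the LATE model allows lies in $\mathcal K$, and the model allows every interior point of $\mathcal K$. $\square$

Table 1 lists the leading cases.

**Table 1: Joint Restrictions on the Fitted Means**

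| | Outcome | $T_z$ | QLL | Restrictions across arms |
|---|---|---|---|---|
| 1 | Unrestricted | $Y,\ W$ | Gaussian, Bernoulli | $\rho_1\ge\rho_0$ |
| 2 | $Y\ge0$ | $WY,\ (1-W)Y,\ W$ | Poisson, Poisson, Bernoulli | First and third means rise with $z$; second falls |
| 3 | $Y\in[0,1]$ | $Y,\ W$ | Bernoulli, Bernoulli | $\lvert\mu_1-\mu_0\rvert\le\rho_1-\rho_0$ |
| 4 | $Y\in[0,1]$ | Four cells | Multinomial | $p_1(y1)\ge p_0(y1)$, $\ p_1(y0)\le p_0(y0)$ |

In row 4, cell $yw$ is the event $\{Y=y,W=w\}$. For a fractional outcome, the cell indicators become $YW$, $(1-Y)W$, $Y(1-W)$, and $(1-Y)(1-W)$. One of the four is redundant and is dropped. Under one-sided noncompliance, $W(0)=0$, arm 0 has only the cells $00$ and $10$, and only the two restrictions on these cells remain.

The restrictions hold because only compliers change their behavior with $Z$. To attain an interior point in rows 2 and 4, give always-takers the treated means of arm 0, never-takers the untreated means of arm 1, and compliers the differences. In row 3, let $\kappa=\rho_1-\rho_0$, and let noncompliers contribute to $\mu_z$ any amount in the nonempty set $[\max_z\mu_z-\kappa,\min_z\mu_z]\cap[0,1-\kappa]$. In row 1, any amount will do.

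A *coherent model* is a nonempty set $\mathcal M$ of functions $m=(m_0,m_1):\mathcal X\to\mathcal K$. Given an estimated instrument propensity score $\hat G$, put $\hat G_1=\hat G$ and $\hat G_0=1-\hat G$. The IPWRA fit $\hat m$ is any element of $\mathcal M$ that maximizes, up to $o_p(1)$,
$$N^{-1}\sum_{i=1}^N\sum_{z=0}^1\frac{1[Z_i=z]}{\hat G_z(X_i)}\left\{\xi_z(X_i)'T_{zi}-\Psi_z(\xi_z(X_i))\right\},\qquad \xi=g\circ m.\tag{2}$$
The estimator of $\mathbb E[p(X)]$ is $N^{-1}\sum_i\hat m(X_i)$. Writing (2) in terms of $g\circ m$ does not restrict the link that defines $\mathcal M$.

Let $\mathcal C$ be a linear subspace of $\mathbb R^d$. We call the estimator *consistent for* $\mathcal C$ if it consistently estimates $c'\mathbb E[p(X)]$ for every $c\in\mathcal C$. The numerator and denominator of (1) correspond to a two-dimensional $\mathcal C$. A *finite design* is a population satisfying Assumption 1 in which $X$ has finite support and $p(x)\in\mathcal K$ on that support.

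**Definition 1 (Double Robustness).** IPWRA is DR for $\mathcal C$ if the following holds in every finite design. Whenever $\hat G(x)$ converges in probability to limits $G(x)\in(0,1)$, the estimator is consistent for $\mathcal C$ provided that, on the support, either $G=\eta$ or $p$ agrees with a member of $\mathcal M$. $\square$

Finite designs remove the need for regularity conditions on $\mathcal M$. They also strengthen the negative results, since an estimator that is DR for all bounded covariate distributions satisfies Definition 1.

## 3 Characterization of Doubly Robust IPWRA Estimators

For a finite set $S\subset\mathcal X$, let $\mathcal F_S$ be the closure in $(\mathbb R^d)^S$ of $\{(g(m(x)))_{x\in S}:m\in\mathcal M\}$. Suppose that $X$ has probabilities $P(x)>0$ on $S$ and that the weights are correct. Then the negative of (2) converges to
$$Q(\zeta)=\sum_{x\in S}P(x)\left[\Psi(\zeta(x))-\zeta(x)'p(x)\right].$$
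Its minimizers over $\mathcal F_S$ form a nonempty compact set. We call a minimizer $\zeta$ *balanced* if
$$\sum_{x\in S}P(x)\,c'\left[\nabla\Psi(\zeta(x))-p(x)\right]=0\quad\text{for all }c\in\mathcal C.\tag{3}$$

The usual route to (3) is the first-order condition for a canonical intercept. In a coherent model the intercept cannot move freely, because some fitted values reach the boundary of $\mathcal K$. The right replacement is the following.

**Definition 2 (Reflected Shift).** A reflected shift is a Lipschitz path $\xi_t\in(\mathbb R^d)^S$ on a compact time interval starting at zero, with $p_t(x)\equiv\nabla\Psi(\xi_t(x))\in\mathcal K$, such that for almost every $t$ there is $c_t\in\mathcal C$ with
$$\left[\dot\xi_t(x)-c_t\right]'\left[q-p_t(x)\right]\ge0\quad\text{for all }q\in\mathcal K\text{ and }x\in S.\ \square\tag{4}$$

Fitted values in the interior of $\mathcal K$ all move with the common velocity $c_t$. A fitted value on the boundary may also receive an inward push.

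**Theorem 1 (Characterization of Double Robustness).** *Let Assumptions 1–3 hold, let $\mathcal M$ be coherent, and fix $\bar\eta\in(0,1)$. The following are equivalent.*

*(a) IPWRA is DR for $\mathcal C$.*

*(b) IPWRA is consistent for $\mathcal C$ in every finite design with $\eta(x)=\hat G(x)=\bar\eta$.*

*(c) For every finite $S$, positive $P$, and $p\in\mathcal K^S$, some minimizer of $Q$ over $\mathcal F_S$ is balanced.*

*(d) For every finite $S$, every reflected shift that starts in $\mathcal F_S$ stays in $\mathcal F_S$.* $\square$

The step from (c) to (d) adapts the flow-invariance argument of Bony (1969) and Brezis (1970). The last step uses the discretization of Moreau (1977).

*Proof.* Clearly (a) implies (b).

*(b) implies (c).* As a function of $\zeta\in(\mathbb R^d)^S$, the negative of (2) is convex. It converges in probability to $Q$, uniformly on compact sets, and $Q$ tends to infinity with $|\zeta|$. Hence the distance from $(g(\hat m(x)))_{x\in S}$ to the set of minimizers tends to zero in probability. If no minimizer were balanced, compactness would keep the estimator away from its target. This proves (c) when every $p(x)$ is interior. A general $p\in\mathcal K^S$ is a limit of interior ones. Their balanced minimizers are bounded, and any limit point is a balanced minimizer for $p$.

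*(c) implies (d).* Let $\xi_t$ be a reflected shift with $\xi_0\in\mathcal F_S$. Define
$$B(\xi,\zeta)=\sum_{x\in S}\left\{\Psi(\zeta(x))-\Psi(\xi(x))-\nabla\Psi(\xi(x))'[\zeta(x)-\xi(x)]\right\}$$
and $f(t)=\min_{\zeta\in\mathcal F_S}B(\xi_t,\zeta)$. Minimizing $B(\xi_t,\cdot)$ is the same as minimizing $Q$ with uniform $P$ and truth $p_t$.

Since $f(t)\le B(\xi_t,\xi_0)$, all minimizers lie in one ball. It follows that $f$ is Lipschitz, and that $B(\xi_t,\zeta)$ is at least a positive multiple of $|\zeta-\xi_t|^2$ on that ball.

Take a time $t$ at which $f$ and $\xi$ are differentiable and (4) holds. Let $\zeta$ be a balanced minimizer, and put $q(x)=\nabla\Psi(\zeta(x))$. Coherence gives $q(x)\in\mathcal K$. The function $u\mapsto B(\xi_u,\zeta)-f(u)$ is nonnegative and vanishes at $t$. Therefore
$$f'(t)=-\sum_x\dot\xi_t(x)'\,\nabla^2\Psi(\xi_t(x))\,[\zeta(x)-\xi_t(x)]=-\sum_x\dot\xi_t(x)'[q(x)-p_t(x)]+O(|\zeta-\xi_t|^2).$$
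By (4) and then (3), the last sum is at least $\sum_xc_t'[q(x)-p_t(x)]=0$. Thus $f'\le Cf$ almost everywhere for a constant $C$. Since $f(0)=0$, Gronwall's inequality gives $f\equiv0$, so $\xi_t\in\mathcal F_S$.

*(d) implies (a).* We first show that a reflected shift with a given constant $c_t=c$ exists for a short time from any $\zeta\in\mathcal F_S$. Fix $x$ and put $q^0=\nabla\Psi(\zeta(x))$. Let $\mathcal B\subset D$ be a closed ball centered at $q^0$. Let $\Phi$ be the convex conjugate of $\Psi$, so that $\nabla\Phi=g$. For a step size $h$, let $q^{j+1}$ minimize $\Phi(q)-[g(q^j)+hc]'q$ over $\mathcal K\cap\mathcal B$. Then
$$[g(q^{j+1})-g(q^j)-hc]'(q-q^{j+1})\ge0\quad\text{for all }q\in\mathcal K\cap\mathcal B.\tag{5}$$
Taking $q=q^j$ and using strong convexity of $\Phi$ on $\mathcal B$ gives $|q^{j+1}-q^j|\le Ch$. For $jh$ below a fixed positive time, the iterates are therefore interior to $\mathcal B$, and (5) extends to all $q\in\mathcal K$ by convexity.

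The linear interpolants of $g(q^j)$ are uniformly Lipschitz. Along a sequence $h\to0$, they converge uniformly and their derivatives converge weakly. Inequality (5), summed over any time interval, passes to the limit. Differentiating, for $q$ in a countable dense set, gives (4).

Now let $\zeta$ be any minimizer of $Q$, and start this path at $\zeta$. By (d), and by (4) with $q=p(x)$,
$$0\le Q(\xi_t)-Q(\zeta)=\int_0^t\sum_xP(x)\,\dot\xi_u(x)'[p_u(x)-p(x)]\,du\le\int_0^t\sum_xP(x)\,c'[p_u(x)-p(x)]\,du.$$
Divide by $t$, let $t\downarrow0$, and repeat with $-c$. Every minimizer is balanced, which gives consistency when $G=\eta$.

Suppose instead that $p$ agrees with a member of $\mathcal M$. The limiting criterion is a positively weighted sum of the terms $\Psi_z(\zeta_z(x))-\zeta_z(x)'p_z(x)$. Its unique minimizer is $g\circ p\in\mathcal F_S$, and consistency follows again. $\blacksquare$

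When $\mathcal K=D$, condition (d) says that $\mathcal F_S$ is unchanged by adding the same $c\in\mathcal C$ at every $x$. A free canonical intercept, possibly hidden by the parameterization, is then the only source of double robustness.

**Corollary 1 (Necessity of the Canonical Link).** *Let $T_z=Y$ and $\mathcal K=D$, and let $\mathcal X$ contain a line segment. Take $m_z(x)=h_z(\alpha_z+x\beta_z)$ with unrestricted coefficients, where $h_z$ is a continuous increasing bijection from $\mathbb R$ to $D_z$. Then IPWRA is DR for both means if and only if each $g_z\circ h_z$ is affine.* $\square$

*Proof.* Sufficiency follows from (d). For necessity, let $\varphi=g_z\circ h_z$, and let $S$ consist of three equally spaced points on the segment. In arm $z$, the set $\mathcal F_S$ consists of the triples $(\varphi(u-v),\varphi(u),\varphi(u+v))$. By (d), the continuous map $u\mapsto\varphi^{-1}(\varphi(u)+c)$ preserves midpoints, so it is affine. It has no fixed point when $c\ne0$, so it is a translation. Thus $\varphi^{-1}(t+c)-\varphi^{-1}(t)$ does not depend on $t$, and $\varphi$ is affine. $\blacksquare$

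## 4 Estimation with Unrestricted or Nonnegative Outcomes

In rows 1 and 2 of Table 1, each restriction orders one scalar mean across the arms. A common slope then lets the intercepts control that ordering at all covariate values at once. We describe the estimator for $Y\ge0$.

**Procedure Coherent DR LATE.**

1. Estimate the instrument propensity score and form the weights $Z_i/\hat G(X_i)+(1-Z_i)/[1-\hat G(X_i)]$.
2. On the pooled sample, run three weighted regressions on $(1,Z,X)$: a Poisson regression of $WY$, a Poisson regression of $(1-W)Y$, and a logit of $W$. Constrain the coefficient on $Z$ to be nonnegative in the first and third, and nonpositive in the second.
3. For each regression, average over the sample the fitted value at $Z=1$ minus the fitted value at $Z=0$. Call the results $\hat\Delta_1$, $-\hat\Delta_0$, and $\hat\Delta_W$.
4. If $\hat\Delta_W>0$, report $\hat\tau=(\hat\Delta_1-\hat\Delta_0)/\hat\Delta_W$. $\square$

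For unrestricted $Y$, obtain the numerator from weighted least squares of $Y$ on $(1,X)$ in each arm.

**Theorem 2 (Coherent DR Estimation).** *In rows 1 and 2 of Table 1, these models are coherent and IPWRA is DR for $\mathcal C=\mathbb R^d$. In row 2, the estimated complier means $\hat\Delta_1/\hat\Delta_W$ and $\hat\Delta_0/\hat\Delta_W$ are nonnegative whenever they are defined.* $\square$

*Proof.* The sign constraints give coherence and nonnegativity. We verify condition (c) of Theorem 1.

Fix the slopes on $X$, and minimize $Q$ over the intercepts of the two arms without constraints. The first-order conditions equate each average fitted mean with the corresponding true average. For a restricted component, the average fitted mean is the same increasing function of the intercept in both arms. The true averages have the required order, so the intercepts do too.

Every member of $\mathcal M$ can thus be replaced by a member that satisfies (3) and has no larger value of $Q$. Apply this to a minimizing sequence and take a limit point. $\blacksquare$

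The common slopes make the regression model less flexible than that of SUW (2022). They do not affect consistency when the instrument propensity score is correct.

## 5 Estimation with Binary or Fractional Outcomes

One kind of model is always coherent and DR. Fix a partition of $\mathcal X$, and let $m$ take an arbitrary value in $\mathcal K$ on each stratum. The best fit is the stratum average of $p$, which lies in $\mathcal K$ by convexity, so condition (c) holds. We now study whether, for bounded outcomes, a model of finite complexity can vary continuously instead.

### 5.1 Consequences of Reflection

**Assumption 4 (Finite Pseudo-Dimension).** For each $s$, the class of functions $x\mapsto\nu_s'm(x)$, $m\in\mathcal M$, has finite pseudo-dimension. $\square$

That is, for some $k$, there are no points $x_1,\dots,x_k$ and thresholds $t_1,\dots,t_k$ for which the numbers $\nu_s'm(x_i)-t_i$ take all $2^k$ sign patterns. This holds for every model defined by a finite formula in finitely many real parameters and covariates, using arithmetic, inequalities, exponentials, logarithms, and the normal distribution function. Such formulas are definable in an o-minimal structure (Wilkie, 1999), and families definable in such a structure have finite Vapnik–Chervonenkis dimension (Laskowski, 1992).

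The idea is as follows. Each time a reflected shift presses the fitted values against one restriction, those that reach it are displaced. After many visits, the total displacement is the upper envelope of the separate ones. If the boundary is suitably curved on the canonical scale, these envelopes have arbitrarily many free pieces, and Theorem 1 puts all of them in the model. Three definitions make this precise.

First, let $\psi_s(\xi)$ be the unique $\lambda$ that solves $\nu_s'\nabla\Psi(\xi+\lambda\nu_s)=\gamma_s$. It exists because $\gamma_s=\nu_s'p$ for some $p\in D$, so that $\Psi(\xi+\lambda\nu_s)-\lambda\gamma_s$ has a unique minimum in $\lambda$. The function $\psi_s$ is twice continuously differentiable, and
$$\psi_s(\xi+\lambda\nu_s)=\psi_s(\xi)-\lambda.\tag{6}$$
Restriction $s$ holds at $\xi$ exactly when $\psi_s(\xi)\le0$. We call $\xi$ *strict* if $\psi_s(\xi)<0$ for all $s$.

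Second, let $\xi^*$ be strict and $v\ne0$. We call $(\xi^*,v)$ a *tangent pair* if there are distinct points $x_1,x_2,\dots$, numbers $\varepsilon_i\downarrow0$, and vectors $\delta_i$ with $\delta_i/\varepsilon_i\to v$, such that $(\xi^*+\delta_i)_{i\in I}\in\mathcal F_{\{x_i:i\in I\}}$ for every finite $I$. If the values of some $m\in\mathcal M$ have a limit point $p^*$ in the interior of $\mathcal K$, then $(g(p^*),v)$ is a tangent pair for some $v$.

Third, restriction $s$ is *exposed* at $\zeta\in\xi^*+\mathcal C$ if it is the only restriction that binds at $\zeta$, the gradient $\nabla\psi_s(\zeta)$ is not orthogonal to $\mathcal C$, and a Lipschitz path in $\xi^*+\mathcal C$ leads from $\xi^*$ to $\zeta$ through strict points.

**Lemma 1 (Envelopes).** *Let Assumptions 1–4 hold, and let $\mathcal M$ be coherent and DR for $\mathcal C$. Let $(\xi^*,v)$ be a tangent pair, and let $s$ be exposed at $\zeta$. Then, for every $\tilde\zeta\in\xi^*+\mathcal C$ close enough to $\zeta$ with $\psi_s(\tilde\zeta)>0$:*

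*(a) The vector $v+[\nabla\psi_s(\tilde\zeta)'v]\,\nu_s$ is either zero or the direction of a tangent pair.*

*(b) $v'\nabla^2\psi_s(\tilde\zeta)e=0$ for every $e\in\mathcal C$ with $\nabla\psi_s(\tilde\zeta)'e=0$.* $\square$

The proof uses the reflection formula of Skorokhod (1961) and the single-crossing argument of screening theory (Mirrlees, 1971).

*Proof.* By the implicit function theorem, a neighborhood of $\zeta$ in $\xi^*+\mathcal C$ has a $C^2$ parameterization $\zeta(r,u)$ with $\psi_s(\zeta(r,u))=r$. Here $|r|\le\epsilon$ and $u$ lies in a closed ball around zero. Choose the neighborhood so small that the other restrictions hold strictly at $\zeta(r,u)+\lambda\nu_s$ for $0\le\lambda\le2\epsilon$.

Put $F_i(r,u)=\psi_s(\zeta(r,u)+\delta_i)$. Then $F_i\to r$ in $C^1$, so $\partial_rF_i>0$ for large $i$. We discard initial terms of the sequence whenever needed.

*Step 1: the model contains envelopes.* Take points $A_j=(r_j,u_j)$, $j=1,\dots,k$, with $r_j>0$. Build a Lipschitz path $\vartheta_t$ in $\xi^*+\mathcal C$ as follows. It first runs through strict points from $\xi^*$ to $\bar\zeta\equiv\zeta(-\epsilon/2,0)$, along a route that does not depend on the $A_j$. For each $j$, it then moves at level $r=-\epsilon/2$ to $u_j$, raises $r$ to $r_j$, and retraces its steps to $\bar\zeta$. Define
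$$\lambda_t(i)=\max\Big\{0,\max_{t'\le t}\psi_s(\vartheta_{t'}+\delta_i)\Big\},\qquad \xi_t(x_i)=\vartheta_t+\delta_i+\lambda_t(i)\nu_s.$$
By (6), restriction $s$ holds throughout, and $\lambda_t(i)$ increases only while it binds. For large $i$, the other restrictions hold strictly. Thus $\xi_t$ is a reflected shift with $c_t=\dot\vartheta_t$. By Theorem 1, every finite subfamily of
$$\bar\zeta+\delta_i+\max\Big\{0,\max_{j\le k}F_i(A_j)\Big\}\,\nu_s\tag{7}$$
belongs to the corresponding $\mathcal F_S$.

*Step 2: proof of (a).* Take $k=1$ and $\zeta(A_1)=\tilde\zeta$. The vectors (7) converge to the strict point $\bar\zeta+r_1\nu_s$. Their deviations from it, divided by $\varepsilon_i$, converge to the vector in (a).

*Step 3: single crossing.* Suppose that (b) fails at $\tilde\zeta$. Choose the sign of $e$ so that $v'\nabla^2\psi_s(\tilde\zeta)e>0$. Since $e$ is tangent to a level set of $\psi_s$, we may restrict $u$ to a line, parameterized so that $\partial_u\zeta=e$ at $\tilde\zeta$. From now on $u$ is a scalar. Let
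$$M(\delta;r,u)=\frac{\nabla\psi_s(\zeta(r,u)+\delta)'\,\partial_u\zeta}{\nabla\psi_s(\zeta(r,u)+\delta)'\,\partial_r\zeta},\qquad M_i=M(\delta_i;\cdot)=\frac{\partial_uF_i}{\partial_rF_i}.$$
At $\delta=0$, the numerator is zero and the denominator is one. At $\tilde\zeta$, the derivative of $M$ with respect to $\delta$ in direction $v$ is therefore $v'\nabla^2\psi_s(\tilde\zeta)e>0$.

Pass to a subsequence with $\varepsilon_{i+1}/\varepsilon_i\to0$. Then $(\delta_i-\delta_l)/\varepsilon_i\to v$, uniformly over $l>i$. By the mean value theorem, $M_i>M_l$ for all large $i<l$ on a fixed rectangle in $\{r>0\}$ centered at the coordinates of $\tilde\zeta$.

Level curves of $F_l$ have slope $dr/du=-M_l$, which tends to zero uniformly as $l\to\infty$. For given $k$, we can thus discard enough terms that all curves used below stay in the rectangle and $F_i>0$ on it. Relabel the first $k$ remaining terms $1,\dots,k$.

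Along a level curve of $F_l$, we have $dF_i/du=(M_i-M_l)\,\partial_rF_i>0$ for $i<l$. Both functions increase in $r$. Hence, if $A$ has a larger $u$-coordinate than $A'$,
$$F_l(A)\ge F_l(A')\quad\Longrightarrow\quad F_i(A)>F_i(A')\qquad(i<l).\tag{8}$$

*Step 4: proof of (b).* Choose $u_1>\dots>u_k$, and let $r_1=\psi_s(\tilde\zeta)$. Given $A_j$, follow the level curves of $F_j$ and $F_{j+1}$ from $A_j$ to $u=u_{j+1}$. By (8), the first arrives at a larger $r$ than the second. Choose $r_{j+1}$ strictly between them, so that
$$F_j(A_j)>F_j(A_{j+1}),\qquad F_{j+1}(A_{j+1})>F_{j+1}(A_j).$$
By (8), the first inequality holds for all $F_i$ with $i\le j$, and the second holds for all $F_i$ with $i\ge j+1$. So $j=i$ is the unique maximizer of $F_i(A_j)$.

These strict inequalities survive small independent changes in $r_1,\dots,r_k$. Under such changes, the coefficient of $\nu_s$ in (7) at $x_i$ depends only on $r_i$ and increases strictly with it. So does $\nu_s'\nabla\Psi$ evaluated at (7). The closure of $\{(\nu_s'm(x_i))_{i\le k}:m\in\mathcal M\}$ therefore contains a $k$-dimensional box. With its center as the thresholds, all $2^k$ sign patterns occur. Since $k$ is arbitrary, this contradicts Assumption 4. $\blacksquare$

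### 5.2 Maximum Likelihood

Let $Y$ be binary. Any model for compliance types and their outcomes, with positive probabilities for the observable cells, is a coherent model for row 4 of Table 1. Its observed-data likelihood is multinomial. Under two-sided noncompliance, define the odds ratio between $Y$ and $W$ in arm $z$ as
$$OR_z(p)=\frac{p_z(11)\,p_z(00)}{p_z(10)\,p_z(01)}.$$

**Theorem 3 (Impossibility for Likelihood Models).** *Let $Y$ be binary, and let $\mathcal M$ be a coherent model for the cell probabilities that satisfies Assumption 4. Suppose that one of the following holds.*

*(i) Weighted maximum likelihood is DR for the LATE and the share of compliers.*

*(ii) For some fixed $\bar\eta$, unweighted maximum likelihood is consistent for the LATE and the share of compliers in every finite design with $\eta(x)=\bar\eta$.*

*Under one-sided noncompliance, the values of a member of $\mathcal M$ cannot have a limit point in the interior of $\mathcal K$. Under two-sided noncompliance, any such limit point satisfies $OR_0=OR_1$, and there is none in case (ii) with $\bar\eta\ne1/2$.* $\square$

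*Proof.* Set $\omega_0=\omega_1=1$ in case (i), and $(\omega_0,\omega_1)=(1-\bar\eta,\bar\eta)$ in case (ii). Let $k_z=1/\omega_z$ and
$$\Psi_z(\xi_z)=\omega_z\log\sum_s\exp\{k_z\xi_z(s)\},$$
with $\xi_z$ normalized to zero in one cell. We identify vectors on the cells that differ by a constant. In case (ii), criterion (2) with $\hat G=\bar\eta$ is the unweighted log likelihood. In both cases, Theorem 1 shows that $\mathcal M$ is DR for
$$\mathcal C=\{(-c,c):\ c(yw)=ay+bw,\ (a,b)\in\mathbb R^2\}.$$

A shift by $(a,b)$ multiplies $p_1(yw)$ by $e^{k_1(ay+bw)}$ and $p_0(yw)$ by $e^{-k_0(ay+bw)}$, and then renormalizes. It leaves both odds ratios unchanged. For the cell $s=yw$, put
$$\ell_s=(2w-1)\left[\operatorname{logit}p_1(s)-\operatorname{logit}p_0(s)\right].$$
Restriction $s$ is $\ell_s\ge0$. Adding $\lambda\nu_s$ raises $\ell_s$ by $(k_0+k_1)\lambda$, so $\psi_s=-\ell_s/(k_0+k_1)$.

Suppose that $(\xi^*,v)$ is a tangent pair. In the two-sided case, suppose also that $k_0\ne k_1$ or that $OR_0\ne OR_1$ at $\xi^*$. We derive a contradiction.

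On the plane $\xi^*+\mathcal C$, we have $\ell_{00}=\log N_1-\log N_0$, where
$$\begin{aligned}N_1&=\alpha_{10}e^{k_1a}+\alpha_{01}e^{k_1b}+\alpha_{11}e^{k_1(a+b)},\\ N_0&=\beta_{10}e^{-k_0a}+\beta_{01}e^{-k_0b}+\beta_{11}e^{-k_0(a+b)}.\end{aligned}\tag{9}$$
The terms of $N_z$ are the ratios $p_z(s)/p_z(00)$. All coefficients are positive, except that $\beta_{01}=\beta_{11}=0$ in the one-sided case.

Exchanging the labels of $Y$ preserves the problem. In the two-sided case, so does exchanging the labels of $W$ and $Z$ together. Any restriction can therefore be relabeled as $00$.

*Step 1: two different restrictions are exposed.* The derivatives of $\ell_{00}$ and $\ell_{11}$ with respect to $a$ are positive, and those of $\ell_{10}$ and $\ell_{01}$ are negative. Also, $\ell_{00}\to-\infty$ as $a\to-\infty$. Fix a small $b$ and lower $a$ from zero until a restriction binds. Only $00$ and $11$ can bind first. One of them is exposed unless they bind together for every small $b$. In the one-sided case there is no restriction $11$, so this cannot happen.

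Suppose it happens in the two-sided case. Then $p_0$ and $p_1$ agree on the cells $00$ and $11$ along an arc. Equality of the last terms in (9) makes $a+b$ constant there. The remaining terms of $N_1$ are positive multiples of $e^{-k_1b}$ and $e^{k_1b}$. Those of $N_0$ are positive multiples of $e^{k_0b}$ and $e^{-k_0b}$. Since $N_1=N_0$ on an interval of $b$, linear independence of exponentials gives
$$k_0=k_1,\qquad p_1(10)=p_0(01),\qquad p_1(01)=p_0(10).$$
Then $OR_0=OR_1$, contrary to our supposition.

So one of $00$ and $11$ is exposed. After exchanging the labels of $Y$, the same argument shows that one of $10$ and $01$ is exposed.

*Step 2: if $s$ is exposed, each $v_z$ is constant on the cells other than $s$.* Relabel so that $s=00$, and normalize $v_z(00)=0$. For $s'\ne00$, let $q_z(s')$ be the share of term $s'$ in $N_z$. The derivative of $\ell_{00}$ in direction $v$ is
$$H(a,b)=k_1\sum_{s'\ne00}q_1(s')v_1(s')-k_0\sum_{s'\ne00}q_0(s')v_0(s').$$
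By Lemma 1(b), the Jacobian determinant of $(H,\ell_{00})$ with respect to $(a,b)$ vanishes on an open set. It is real analytic, so it vanishes on the whole plane.

For fixed $b$, the function $\ell_{00}$ increases in $a$ from $-\infty$ to $\infty$. Each level set is thus a smooth graph $a=a(b)$, $b\in\mathbb R$, and $H$ is constant along it. As $b\to\infty$, we must have $a(b)\to-\infty$. Otherwise $N_1$ would diverge along a sequence on which $N_0$ stays bounded. Hence $q_1$ concentrates on cell $01$ and $q_0$ on cell $10$. The resulting limit is the same on every level set, so
$$H\equiv k_1v_1(01)-k_0v_0(10).\tag{10}$$

Now let $b\to\infty$ with $a$ fixed. Then $q_0$ concentrates on $10$, while $q_1$ tends to a mixture of $01$ and $11$ with positive weights. By (10), $v_1(11)=v_1(01)$. In the two-sided case, letting $a\to-\infty$ with $b$ fixed gives $v_0(11)=v_0(10)$ in the same way. Equation (10) reduces to
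$$k_1q_1(10)\,[v_1(10)-v_1(01)]=k_0q_0(01)\,[v_0(01)-v_0(10)],$$
where the right side is absent in the one-sided case. In the two-sided case, let $a=b\to\infty$. Then $q_1(10)\to0$ and $q_0(01)$ has a positive limit, so $v_0(01)=v_0(10)$. In both cases it follows that $v_1(10)=v_1(01)$.

*Step 3: conclusion.* By Steps 1 and 2, $v_z$ is constant off each of two different cells. In an arm with four cells, this makes $v_z$ constant, that is, zero. In the two-sided case we obtain $v=0$, a contradiction.

In the one-sided case, we have shown that every tangent pair has $v_1=0$, and hence $v_0\ne0$. Then $H=-k_0v_0(10)\ne0$ for the exposed restriction $00$. Lemma 1(a) produces a tangent pair whose direction is $v$ plus a nonzero multiple of $\nu_{00}$. Its component in arm 1 is nonzero, again a contradiction. $\blacksquare$

Every point of a connected set with more than one element is a limit point of that set. Suppose, then, that a member of $\mathcal M$ is continuous and nonconstant on a connected set of covariate values, and takes there one interior value (with $OR_0\ne OR_1$ in the two-sided case). Under Assumption 4, Theorems 1 and 3 imply that there is a randomized experiment in which the estimated LATE or the estimated complier share is inconsistent. Multinomial logit models for the types, with logit or probit outcomes, are examples. No enlargement that keeps the model coherent and of finite pseudo-dimension can repair this.

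Some exception is needed in the two-sided case. Consider
$$m_z(yw|x)\propto\exp\{x\beta\cdot1[y=w]+(2z-1)(ay+bw)\},\qquad b\ge|a|.$$
Here $m_0(y,w|x)=m_1(1-y,1-w|x)$, so the four restrictions reduce to $b\ge|a|$. For fixed $\beta$, the unconstrained weighted fit of $(a,b)$ matches the numerator and denominator of (1). The fitted denominator plus or minus the fitted numerator has the sign of $b\pm a$, so this fit satisfies the constraint. The model is DR by Theorem 1(c). It has $OR_0=OR_1$ everywhere, and it forces always-takers and never-takers to be equally common.

Requiring the complier share along with the LATE is a mild addition. Let $\zeta$ minimize $Q$, and let $R_Y$ and $R_W$ be its errors in the numerator and denominator of (1). Add positive mass at every point of $S$, giving the new units the fitted means. Then $\zeta$ becomes the unique minimizer, and the errors change only by a common factor. The fitted LATE, $\tilde\tau$, is correct only if $R_Y=\tilde\tau R_W$. If two points of $S$ have different fitted conditional LATEs, varying the added mass moves $\tilde\tau$. Consistency for the LATE alone then forces $R_Y=R_W=0$.

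### 5.3 Quasi-Maximum Likelihood

SUW (2022) use Bernoulli QLLs for $Y$ and $W$ instead of the full likelihood, and they obtain double robustness for all four means. We now treat this case, together with other QLLs that behave similarly at the boundary.

**Assumption 5 (Variance Function).** $D_0=D_1$ is the open unit square (row 3 of Table 1) or the open simplex on four cells (row 4). Each variance function $V_z(p_z)=\nabla^2\Psi_z(g_z(p_z))$ extends continuously to the closed polytope. Its column space at a point is the direction space of the smallest face containing that point. $\square$

The Bernoulli and multinomial variance functions satisfy this assumption.

**Theorem 4 (Impossibility for Quasi-Likelihood Models).** *In row 3 or row 4 of Table 1, let Assumptions 1–5 hold. If $\mathcal M$ is coherent and IPWRA is DR for $\mathcal C=\mathbb R^d$, then the values of a member of $\mathcal M$ cannot have a limit point in the interior of $\mathcal K$.* $\square$

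*Proof.* Here $\gamma_s=0$ and $\nu_s=(-n_s,n_s)$. In row 3, $n_\pm=(\pm1,1)$ in the coordinates $(\mu,\rho)$. In row 4, $n_s$ measures the signed change in the probability of cell $s$, and any three of the four vectors $n_s$ span $\mathbb R^3$. Write $V(p)=\operatorname{diag}(V_0(p_0),V_1(p_1))$.

Suppose that $(\xi^*,v)$ is a tangent pair. Let $\mathcal K_s$ be the convex subset of $\mathcal K$ on which only restriction $s$ binds. A line segment joins each of its points to $\nabla\Psi(\xi^*)$, so $s$ is exposed at every point of $g(\mathcal K_s)$.

By Lemma 1(b) and continuity, the derivative of $\nabla\psi_s'v$ along the connected hypersurface $g(\mathcal K_s)$ is zero. On this hypersurface, implicit differentiation gives $\nabla\psi_s=-V\nu_s/(\nu_s'V\nu_s)$. Hence there are constants $\kappa_s$ such that
$$\nu_s'V(p)v=\kappa_s\,\nu_s'V(p)\nu_s\quad\text{for all }s\text{ and all }p\in\mathcal K_s.\tag{11}$$
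By continuity, (11) holds on the closure of $\mathcal K_s$. This closure contains $(q,q)$ for every $q$ in the closed polytope.

Let $\mathcal L$ be the linear space of vectors that satisfy (11) for some constants. It contains the direction of every tangent pair.

*Step 1: no $\nu_s$ belongs to $\mathcal L$.* Otherwise, with $\bar V=V_0+V_1$, for each $s'\ne s$ there is a constant $\kappa$ such that
$$n_{s'}'\bar V(q)n_s=\kappa\,n_{s'}'\bar V(q)n_{s'}$$
on the closed polytope. In row 3, a side of the square along which only $\rho$ varies gives $\kappa=1$. A side along which only $\mu$ varies gives $\kappa=-1$. This is a contradiction.

In row 4, take $q$ inside the triangle $q(s)=0$. The left side is zero and $n_{s'}'\bar Vn_{s'}>0$, so $\kappa=0$. At an interior $q$, the nonzero vector $\bar V(q)n_s$ is then orthogonal to three vectors that span $\mathbb R^3$. This is also a contradiction.

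*Step 2: every $\kappa_s$ in (11) is zero.* Apply Lemma 1(a) at $\tilde\zeta=\zeta-r\nu_s$, with $\zeta\in g(\mathcal K_s)$ and $r>0$ small. By (6), $\nabla\psi_s(\tilde\zeta)=\nabla\psi_s(\zeta)$. Thus $v-\kappa_s\nu_s$ is zero or the direction of a tangent pair, and in either case it lies in $\mathcal L$. Since $v\in\mathcal L$, Step 1 forces $\kappa_s=0$.

*Step 3: $v=0$.* Equation (11) now reads $n_s'V_1(p_1)v_1=n_s'V_0(p_0)v_0$. At $p_0=p_1=q$, the vectors $n_s$ span, so we may define
$$U(q)=V_0(q)v_0=V_1(q)v_1.$$
Then $n_s'U(p_1)=n_s'U(p_0)$ on $\mathcal K_s$. For fixed $p_0$, the differences $p_1-p_0$ allowed in $\mathcal K_s$ span $n_s^\perp$ and can be scaled toward zero. All derivatives of $n_s'U$ along $n_s^\perp$ therefore vanish. So $n_s'U(q)$ depends only on $n_s'q$.

In row 3, the level sets of $n_+'q$ and $n_-'q$ through the center of the square are its diagonals. They end at vertices, where $U=0$. So $U=0$ at the center. Both variance matrices are nonsingular there, which gives $v=0$.

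In row 4, regard $U$ as a vector on the four cells with sum zero. Its component in cell $s$ is a continuous function $f_s(q(s))$, and Assumption 5 gives $f_s(0)=f_s(1)=0$. Label any three cells $1,2,3$, and give them probabilities $t$, $t'$, and $1-t-t'$. Then
$$f_1(t)+f_2(t')+f_3(1-t-t')=0.$$
Setting $t'=0$ and then $t=0$ shows that $f_1(t)=f_2(t)=-f_3(1-t)$. Thus $f_1$ is continuous and additive, and hence linear. Since $f_1(1)=0$, it vanishes. So $U=0$, and again $v=0$.

This contradicts the definition of a tangent pair. $\blacksquare$

The last step is an infinitesimal relative of the rigidity of maps that preserve a cone ordering (Zeeman, 1964). It also explains the contrast with Theorem 2. For a nonnegative outcome, the three ordered means vary independently, and each can have its own link. For a bounded outcome, the four ordered cell probabilities must add up to one, which removes that freedom.

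## 6 Conclusion

Over finite designs, IPWRA is doubly robust exactly when its model is closed under reflected shifts of the canonical intercept. For unrestricted and nonnegative outcomes, simple parametric models meet this condition while respecting the LATE restrictions on the fitted means. For binary outcomes, likelihood models of finite pseudo-dimension cannot do so with continuously varying interior fitted values, apart from the exception in Theorem 3. The same conflict arises for Bernoulli-type quasi-likelihoods that are DR for all of their means.

A researcher with a binary outcome still has several choices. One can leave the restrictions across arms unimposed, as SUW (2022) do. One can stratify. One can also fit a model for compliance types and correct it in a separate step, as augmented weighting does. Our results do not restrict such multistep estimators. They show that the correction cannot in general be absorbed into a parametric likelihood by a choice of link.

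Some cases remain open. We have not treated full likelihoods for continuous outcomes or constrained least squares for bounded ones. Theorem 3 requires consistency for the complier share as well as the LATE. Finally, we prove that a bias exists in some design, but give no lower bound on its size.

## References

Balke, A., and J. Pearl (1997). "Bounds on Treatment Effects from Studies with Imperfect Compliance." *Journal of the American Statistical Association* 92.

Bony, J.-M. (1969). "Principe du maximum, inégalité de Harnack et unicité du problème de Cauchy pour les opérateurs elliptiques dégénérés." *Annales de l'Institut Fourier* 19.

Brezis, H. (1970). "On a Characterization of Flow-Invariant Sets." *Communications on Pure and Applied Mathematics* 23.

Firth, D., and K. E. Bennett (1998). "Robust Models in Probability Sampling." *Journal of the Royal Statistical Society B* 60.

Frölich, M. (2007). "Nonparametric IV Estimation of Local Average Treatment Effects with Covariates." *Journal of Econometrics* 139.

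Gabriel, E. E., M. C. Sachs, T. Martinussen, I. Waernbaum, E. Goetghebeur, S. Vansteelandt, and A. Sjölander (2024). "Inverse Probability of Treatment Weighting with Generalized Linear Outcome Models for Doubly Robust Estimation." *Statistics in Medicine* 43.

Gourieroux, C., A. Monfort, and A. Trognon (1984). "Pseudo Maximum Likelihood Methods: Theory." *Econometrica* 52.

Han, F., and P. Ding (2026). "Imputation Is All You Need: Double Robustness, Semiparametric Efficiency, and Automatic Covariate Balance for Estimating the Average Treatment Effect." arXiv:2609.38692.

Hirano, K., G. W. Imbens, D. B. Rubin, and X.-H. Zhou (2000). "Assessing the Effect of an Influenza Vaccine in an Encouragement Design." *Biostatistics* 1.

Imbens, G. W., and J. D. Angrist (1994). "Identification and Estimation of Local Average Treatment Effects." *Econometrica* 62.

Imbens, G. W., and D. B. Rubin (1997a). "Bayesian Inference for Causal Effects in Randomized Experiments with Noncompliance." *Annals of Statistics* 25.

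Imbens, G. W., and D. B. Rubin (1997b). "Estimating Outcome Distributions for Compliers in Instrumental Variables Models." *Review of Economic Studies* 64.

Kitagawa, T. (2015). "A Test for Instrument Validity." *Econometrica* 83.

Laskowski, M. C. (1992). "Vapnik–Chervonenkis Classes of Definable Sets." *Journal of the London Mathematical Society* 45.

Little, R. J., and L. H. Y. Yau (1998). "Statistical Techniques for Analyzing Data from Prevention Trials: Treatment of No-Shows Using Rubin's Causal Model." *Psychological Methods* 3.

Mirrlees, J. A. (1971). "An Exploration in the Theory of Optimum Income Taxation." *Review of Economic Studies* 38.

Moreau, J. J. (1977). "Evolution Problem Associated with a Moving Convex Set in a Hilbert Space." *Journal of Differential Equations* 26.

Ogburn, E. L., A. Rotnitzky, and J. M. Robins (2015). "Doubly Robust Estimation of the Local Average Treatment Effect Curve." *Journal of the Royal Statistical Society B* 77.

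Robins, J., M. Sued, Q. Lei-Gomez, and A. Rotnitzky (2007). "Comment: Performance of Double-Robust Estimators When 'Inverse Probability' Weights Are Highly Variable." *Statistical Science* 22.

Rosenblum, M., and M. J. van der Laan (2010). "Simple, Efficient Estimators of Treatment Effects in Randomized Trials Using Generalized Linear Models to Leverage Baseline Variables." *International Journal of Biostatistics* 6.

Skorokhod, A. V. (1961). "Stochastic Equations for Diffusion Processes in a Bounded Region." *Theory of Probability and Its Applications* 6.

Słoczyński, T., S. D. Uysal, and J. M. Wooldridge (2022). "Doubly Robust Estimation of Local Average Treatment Effects Using Inverse Probability Weighted Regression Adjustment." arXiv preprint.

Słoczyński, T., and J. M. Wooldridge (2018). "A General Double Robustness Result for Estimating Average Treatment Effects." *Econometric Theory* 34.

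Tan, Z. (2006). "Regression and Weighting Methods for Causal Inference Using Instrumental Variables." *Journal of the American Statistical Association* 101.

Wang, L., Y. Zhang, T. S. Richardson, and J. M. Robins (2021). "Estimation of Local Treatment Effects under the Binary Instrumental Variable Model." *Biometrika* 108.

Wilkie, A. J. (1999). "A Theorem of the Complement and Some New O-Minimal Structures." *Selecta Mathematica* 5.

Wooldridge, J. M. (2007). "Inverse Probability Weighted Estimation for General Missing Data Problems." *Journal of Econometrics* 141.

Ying, A. (2024). "Deepening the Understanding of Double Robustness Geometrically." arXiv:2404.13960.

Zeeman, E. C. (1964). "Causality Implies the Lorentz Group." *Journal of Mathematical Physics* 5.
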